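\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Tind}{\Theta_{\mathrm{ind}}}
\newcommand{\eqd}{\overset{d}{=}}

\title{Independence and Covariance Bounds for\\ Log-Concave Random Coefficients in Short Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

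\begin{document}
\maketitle

\begin{abstract}
We study linear panels with $T$ equations and $q>T$ random coefficients, in which the coefficient means are identified but the covariance matrix need not be.
Botosaru and Powell (2026) derive the sharp identified set for this matrix under moment homogeneity.
We ask how much smaller the set can become when the coefficients are independent of the regressors and the whole distribution of the data is used.
Candidate coefficient distributions are unrestricted.
If the true coefficient vector is an affine function of $q$ independent log-concave variables, the set shrinks by a factor of at most $27q(q-T)^2$, for every regressor design.
For every $T<q$ we construct a finite design that attains this factor up to an absolute constant.
For an arbitrary log-concave true distribution the factor is at most $432q^2(q-T)$, so its worst-case order is exactly $q^3$ when $T\le q/2$.
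For a log-concave true distribution and perturbations that are feasible with both signs, the factor is at most $1280q^2$.
\end{abstract}

\noindent\textbf{Keywords:} random coefficients; partial identification; independence; log-concavity; Fr\'echet bounds; elliptical distributions.\\
\textbf{JEL codes:} C14, C23.

\section{Introduction}\label{sec:intro}

In a linear panel with random coefficients, each unit reveals $T$ linear combinations of $q$ unobserved coefficients.
When $T<q$, the covariance matrix of the coefficients may fail to be identified.
In a cross section, one binary regressor or one interaction term is enough to cause this failure.
Botosaru and Powell (2026) characterize what can then be learned if the first two conditional moments of the coefficients do not depend on the regressors.
The identified set is an affine slice of the positive semidefinite cone, and bounds on linear functionals are values of semidefinite programs.

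They also show that neither of two natural changes tightens these bounds.
One may assume full independence of coefficients and regressors while using only two conditional moments of the outcomes.
Or one may use the whole distribution of the outcomes while assuming only moment homogeneity.
Making both changes gives the standard nonparametric random coefficient model, and there the bounds can improve.
With one binary regressor, the Cauchy--Schwarz bounds become Fr\'echet--Hoeffding bounds.
For a general design, the new identified set is defined by an infinite-dimensional problem with overlapping marginals.
We ask how much smaller than the semidefinite set it can be.

Without a condition on the true distribution there is no limit, even when $q=2$.
We therefore take the true distribution to be log-concave.
This class contains the normal, logistic and exponential distributions and the uniform distributions on convex bodies.
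The condition describes the population and is not imposed on the candidate distributions.
Throughout, we assume that the means are identified and that some regressor history has rank $T$.

Our first result limits the improvement, uniformly over designs.
The identified set under independence contains a copy of the semidefinite set, contracted toward the truth by the factor $432q^2(q-T)$.
If the coefficients are an affine function of $q$ independent log-concave variables, the factor is $27q(q-T)^2$.
The proof finds a small spherical component in the true distribution and replaces it by another that the design cannot distinguish from it.

Our second result shows that an improvement of order $q(q-T)^2$ occurs, for every $T<q$.
We construct a design in which every observationally equivalent covariance arises from such a replacement.
The sharp bound is then the answer to a geometric question: how large can the spheres be when a given distribution is written as a mixture of uniform distributions on spheres?
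For exponential coefficients the spheres must be very small.
The two results give the exact worst-case order $q(q-T)^2$ for independent log-concave components, and the exact order $q^3$ for all log-concave distributions when $T\le q/2$.
The cubic improvement already occurs in a cross section with two covariate vectors and one interaction term.

In this construction the truth lies at or near an end of the semidefinite set.
Our third result shows that some such asymmetry is needed.
If the truth is log-concave and the semidefinite set allows a perturbation with both signs, independence contracts that perturbation by a factor of at most $1280q^2$.
We do not know whether this last order is sharp.

\subsection{Related literature}\label{sec:literature}

The semidefinite set is due to Botosaru and Powell (2026, Theorems 9 and 10 and Corollaries 6 and 7).
It extends the binary-regressor bounds of Hermann and Holzmann (2025).
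For one binary regressor, the sharp bounds under independence follow from Cambanis, Simons, and Stout (1976).
Heckman, Smith, and Clements (1997) and Aronow, Green, and Lee (2014) apply such bounds to treatment effects.
These bounds concern two marginals and do not address how the improvement depends on $q$ and $T$.

The closest multivariate work concerns correlation matrices with prescribed one-dimensional marginals.
In our terms, this is the design that observes one coefficient at a time.
Every correlation matrix is attainable for the marginals of an elliptical distribution; see Embrechts, McNeil, and Straumann (2002).
For uniform marginals, Devroye and Letac (2015) use projections of spheres to show that every correlation matrix is attainable up to dimension nine.
Wang, Wang, and Wang (2019) show that this fails from dimension twelve.
Those results ask whether two sets coincide for one design.
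We measure the gap between the sets over all designs, and we know of no earlier bound that is uniform in this sense.

Several ingredients of the proofs are borrowed.
The replacement of one sphere by another is the probabilistic form of the mean value theorem of \'Asgeirsson (1937).
Perturbing a distribution by a term whose Fourier transform vanishes on the observed directions is standard in work on the Cram\'er--Wold theorem; see B\'elisle, Mass\'e, and Ransford (1997) and Cuesta-Albertos, Fraiman, and Ransford (2007).
That work concerns uniqueness, whereas we need the size of the perturbation.
Lemma~\ref{lem:erosion} is an estimate of the kind developed by Lov\'asz and Vempala (2007).
Lemma~\ref{lem:bump} uses the observation of Alvarez, Lasry, and Lions (1997) that convex envelopes preserve suitable differential inequalities.

Section~\ref{sec:model} defines the two identified sets.
Section~\ref{sec:limit} limits the improvement from independence, and Section~\ref{sec:attain} constructs designs that attain the limit.
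Section~\ref{sec:twosided} treats two-sided perturbations.
Section~\ref{sec:discussion} discusses the scope of the results.
Proofs are in the appendix.

\section{Model and identified sets}\label{sec:model}

\subsection{Random coefficient system}

The observables are a $T\times q$ regressor history $W$ and the outcome vector
\[
Y=WD,\qquad 1\le T<q,
\]
where $D\in\R^q$ is unobserved.
Write $c=q-T$.
We call the support $\cW$ of $W$ the \emph{design}, and let $\cX\subseteq\R^q$ be the union of the row spaces of the matrices in $\cW$.
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

\begin{assumption}[Model and design]\label{ass:model}
The vector $D$ is independent of $W$ and has mean $\mu$ and finite covariance matrix $\Sigma_0$.
The design contains a matrix of rank $T$, and $\cX$ spans $\R^q$.
\end{assumption}

Assumption~\ref{ass:model} is maintained throughout.
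The spanning condition says that $\mu$ is identified.
The unidentified covariance directions form the space
\[
\cN=\{H=H':x'Hx=0\text{ for all }x\in\cX\}.
\]
Under homogeneity of the first two moments, the sharp identified set of Botosaru and Powell (2026) for the covariance matrix is the compact set
\[
\Theta_I=\{\Sigma_0+H:H\in\cN,\ \Sigma_0+H\succeq0\}.
\]

Call a random vector $\widetilde D$ \emph{equivalent} to $D$ if $x'\widetilde D\eqd x'D$ for every $x\in\cX$.
Characteristic functions are continuous, so the equality then extends to the closure of $\cX$.
By the same continuity and the Cram\'er--Wold theorem, $\widetilde D$ is equivalent to $D$ exactly when an independent draw of $\widetilde D$ reproduces the distribution of $(Y,W)$.
The sharp identified set under independence is therefore
\[
\Tind=\{\Var(\widetilde D):\widetilde D\text{ is equivalent to }D\}.
\]
Since $\cX$ spans $\R^q$, every equivalent vector has finite second moments and mean $\mu$.
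Mixtures of equivalent distributions are equivalent.
Hence $\Tind$ is convex and $\Sigma_0\in\Tind\subseteq\Theta_I$.

\begin{definition}[Retained fraction]
The fraction of $\Theta_I$ retained under independence is
\[
\lambda(D,\cW)=\sup\{t\in[0,1]:\Sigma_0+t(\Theta_I-\Sigma_0)\subseteq\Tind\}.
\]
\end{definition}

For every linear functional of the covariance matrix, the identified interval under independence is at least $\lambda$ times as long as the semidefinite interval.

\begin{definition}[Log-concave coefficients]
The class $\cL_q$ consists of the distributions of
\begin{equation}\label{eq:class}
D=\mu+\Gamma\xi,
\end{equation}
where $\Gamma$ is any $q\times q$ matrix and $\xi\in\R^q$ has mean zero, identity covariance and a log-concave density $f$.
The subclass $\cL_q^{\otimes}$ requires the coordinates of $\xi$ to be independent.
\end{definition}

Because $\Gamma$ may be singular, $\cL_q$ is the class of all log-concave distributions on $\R^q$.

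\subsection{Two examples}

\begin{example}[Binary regressor]\label{ex:binary}
Let $W=(1,X)$ with $X\in\{0,1\}$.
The set $\Theta_I$ allows any correlation in $[-1,1]$ between the two potential outcomes.
Suppose these outcomes are Bernoulli with success probabilities $\pi\le1/2$ and $1/2$.
Their covariance then lies in $[-\pi/2,\pi/2]$ under every coupling, so $\lambda\le\sqrt{\pi/(1-\pi)}$.
Letting $\pi\to0$ shows that a positive lower bound on $\lambda$ requires a condition on the true distribution.
\end{example}

\begin{example}[One interaction term]\label{ex:interaction}
Let $T=1$ and
\[
Y=\alpha+X'\beta+Z'\gamma+(X'Z)\delta,
\]
where $(X,Z)$ has support $\R^p\times\R^p$ with $p\ge1$, and all $q=2p+2$ coefficients are random.
Reparametrize them as
\[
U=\tfrac12(\alpha-\delta,\ \beta+\gamma),\qquad V=\tfrac12(\alpha+\delta,\ \beta-\gamma).
\]
Then $Y=x'U+y'V$, with $x=(1-X'Z,\ X+Z)$ and $y=(1+X'Z,\ X-Z)$.
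These vectors satisfy $|x|=|y|$.
Their multiples include every point of the cone $\{|x|=|y|\}$ with $x_1+y_1\ne0$, and such points are dense in the cone.
We return to this design in Section~\ref{sec:attain}.
\end{example}

\section{Limits to the improvement from independence}\label{sec:limit}

\subsection{Exchanging spherical components}

We first write each feasible perturbation as a transfer of variance between two subspaces of dimension at most $c=q-T$.

\begin{lemma}[Factorization]\label{lem:factor}
If $\Sigma_0+H\in\Theta_I$, there are $q\times c$ matrices $A$ and $B$ such that $H=BB'-AA'$ and $AA'\preceq\Sigma_0$.
\end{lemma}

The transfer can be carried out on any spherical component of $D$.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $A$ and $B$ be $q\times k$ matrices with $H=BB'-AA'\in\cN$.
Suppose $D\eqd D^\circ+\rho A\theta$, where $\rho\ge0$, $\E\rho^2<\infty$, and $\theta$ is uniform on the unit sphere of $\R^k$ and independent of $(D^\circ,\rho)$.
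Then $D^\circ+\rho B\theta$ is equivalent to $D$, and
\[
\Sigma_0+\frac{\E\rho^2}{k}\,H\in\Tind .
\]
\end{lemma}

When the whole distribution is spherical after standardization, all of its variance can be moved.
Among nondegenerate distributions, this is the only case in which independence never helps.
The following benchmark restates familiar properties of elliptical distributions.

\begin{proposition}[Elliptical coefficients]\label{prop:elliptical}
Let $\Sigma_0$ be nonsingular.
If $\Sigma_0^{-1/2}(D-\mu)$ is spherically symmetric, then $\Tind=\Theta_I$ for every design.
Conversely, equality for every finite design with $T=1$ implies spherical symmetry.
\end{proposition}

\subsection{Log-concave coefficients}

A log-concave distribution need not be elliptical, but a fixed share of its mass can be decomposed into small spheres.

\begin{lemma}[A common minorant of nearby translates]\label{lem:erosion}
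Let $f$ be a log-concave density on $\R^q$ with mean zero and identity covariance.
For every $0<r<1/4$ there is a measurable $g\ge0$ such that
\[
g(x)\le f(x+y)\quad\text{for all $x$ and all }|y|\le r,
\qquad
\int g\ge1-8qr .
\]
\end{lemma}

\begin{theorem}[Retained fraction]\label{thm:lower}
For every design satisfying Assumption~\ref{ass:model}:
\begin{enumerate}[label=(\roman*)]
\item if the distribution of $D$ belongs to $\cL_q$, then
$\displaystyle\lambda(D,\cW)\ge\frac1{432\,q^2(q-T)}$;
\item if it belongs to $\cL_q^{\otimes}$, then
$\displaystyle\lambda(D,\cW)\ge\frac1{27\,q(q-T)^2}$.
\end{enumerate}
\end{theorem}

The bounds do not depend on the number of histories, on the angles between their row spaces, or on the eigenvalues of $\Sigma_0$.
In particular, at a log-concave truth, independence point identifies a linear functional of the covariance matrix only if moment homogeneity already does.

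\section{Designs that attain the limit}\label{sec:attain}

\subsection{An exact characterization}

Write $q=n+k$ with $n\ge k\ge1$, and split $D=(U,V)\in\R^n\times\R^k$.
Let $\ell=\lfloor n/k\rfloor$ and choose $k$ disjoint blocks of $\ell$ coordinates in $\R^n$.
Let $J$ be the $n\times k$ matrix whose $j$th column is $\ell^{-1/2}$ times the indicator of block $j$, so that $J'J=I_k$.
Define
\begin{equation}\label{eq:cone}
\cC=\{(x,y)\in\R^n\times\R^k:|y|=|J'x|\},
\qquad
H_*=\diag(-JJ',\,I_k).
\end{equation}
For designs that fill out $\cC$, Lemma~\ref{lem:exchange} has a converse.

\begin{proposition}[Sharp bound as a mixture problem]\label{prop:exact}
Suppose the closure of $\cX$ is $\cC$, and $D=(U,0)$ with $\Var(U)=I_n$.
\begin{enumerate}[label=(\roman*)]
\item $\cN$ is spanned by $H_*$, and $\Theta_I=\{\Sigma_0+tH_*:0\le t\le1\}$.
\item $\Sigma_0+tH_*\in\Tind$ if and only if
\begin{equation}\label{eq:mixture}
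U\eqd U^\circ+\rho J\theta,\qquad \E\rho^2=kt,
\end{equation}
for some $(U^\circ,\rho)$ with $\rho\ge0$ and an independent $\theta$ that is uniform on the unit sphere of $\R^k$.
\item If the coordinates of $U$ are independent standard exponential variables, every such $t$ satisfies
\[
t\le\frac{a_0}{k^3\ell},\qquad a_0=\frac{2}{(1-2^{-1/2})^2}<24 .
\]
\end{enumerate}
\end{proposition}

To see where the cube comes from, take $\ell=1$.
Each sphere in \eqref{eq:mixture} must lie entirely in the positive orthant.
A typical exponential vector is within distance of order $1/k$ of the boundary of the orthant, which forces radii of order $1/k$.
A sphere of radius $\rho$ in $\R^k$ carries variance only $\rho^2/k$ in each direction.
The transferable variance is thus of order $k^{-3}$ at most.

\medskip\noindent\textit{Example~\ref{ex:interaction} (continued).}
Here $n=k=p+1$ and $J=I_k$.
Suppose that $\alpha,\beta_1,\ldots,\beta_p$ are independent standard exponential variables, $\gamma=\beta$ and $\delta=-\alpha$.
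Under moment homogeneity, the sharp identified interval for $\Var(\beta_j-\gamma_j)$ is $[0,4]$, even when the whole distribution of the data is used.
Under independence it is contained in $[0,\,96/(p+1)^3]$.
With twenty coefficients, the upper bound falls from $4$ to less than $0.1$.

\subsection{The worst-case order}

Neither the continuous design nor the singular covariance in Proposition~\ref{prop:exact} is essential.

\begin{theorem}[Attainment]\label{thm:upper}
Let $1\le T<q$.
There is a finite design, whose histories have rank $T$ and include an intercept, and a vector $D$ of independent log-concave coefficients with positive variances, with the following properties.
Assumption~\ref{ass:model} holds, $\Theta_I$ is a segment of positive length, and
\[
\lambda(D,\cW)\le\frac{\operatorname{length}(\Tind)}{\operatorname{length}(\Theta_I)}\le\frac{288}{q(q-T)^2}.
\]
\end{theorem}

Theorems~\ref{thm:lower} and \ref{thm:upper} together give the main conclusion.

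\begin{corollary}[Exact orders]\label{cor:orders}
Take infima over designs satisfying Assumption~\ref{ass:model} and over the indicated true distributions.
For all $1\le T<q$,
\[
\frac1{27\,q(q-T)^2}\le\inf_{\cW,\ \cL_q^{\otimes}}\lambda\le\frac{288}{q(q-T)^2}.
\]
For all $1\le T\le q/2$,
\[
\frac1{432\,q^3}\le\inf_{\cW,\ \cL_q}\lambda\le\frac{1152}{q^3}.
\]
\end{corollary}

\section{Two-sided perturbations}\label{sec:twosided}

In the construction above, $\Sigma_0+H_*$ is feasible but $\Sigma_0-H_*$ is not.
For perturbations that are feasible with both signs, the factor $q-T$ in Theorem~\ref{thm:lower}(i) can be removed.

\begin{theorem}[Two-sided perturbations]\label{thm:twosided}
Under Assumption~\ref{ass:model}, suppose the distribution of $D$ belongs to $\cL_q$, and both $\Sigma_0+H$ and $\Sigma_0-H$ belong to $\Theta_I$.
Then
\[
\Sigma_0+tH\in\Tind\qquad\text{for all }|t|\le\frac1{1280\,q^2}.
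\]
\end{theorem}

Spheres are too costly for this result.
After standardizing, we instead add to the density a multiple of $\tr(H\nabla^2h)$ for a suitable function $h$.
This leaves the observed distribution unchanged and moves the covariance in proportion to $\int h$.
To keep the density nonnegative we must control the nuclear norm $\|\nabla^2h\|_*$, the sum of the absolute eigenvalues.
The next lemma does so with a constant that is free of the dimension.

Fix $\tau>0$.
Let $\zeta=\sqrt{2S}\,G$, where $S$ is exponential with mean $\tau$ and $G$ is an independent standard normal vector in $\R^q$.
For a compact convex set $K$ with nonempty interior, put
\[
v_K(x)=\Pr(x+\zeta\in K),\qquad \phi_K=\sqrt\tau\,(2v_K-1).
\]
Let $\psi_K$ be the least concave function on $K$ that is at least $\max(\phi_K,0)$.
Set $h_K=\psi_K^2$ on $K$ and $h_K=0$ elsewhere.

\begin{lemma}[Dimension-free Hessian bound]\label{lem:bump}
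The function $h_K$ is continuous, and its distributional Hessian is a bounded function satisfying $\|\nabla^2h_K\|_*\le\frac52\mathbf 1_K$ almost everywhere.
\end{lemma}

A loss that grows with $q$ remains possible when the truth is at the center of $\Theta_I$.

\begin{example}[Two histories]\label{ex:center}
Let $D$ have independent standard exponential coordinates.
Let $a$ and $b$ be the normalized indicators of two disjoint blocks of size $\ell=\lfloor q/2\rfloor$.
Take $T=q-1$ and two histories with row spaces $a^\perp$ and $b^\perp$.
Then $\Theta_I=\{I+t(ab'+ba'):|t|\le1\}$, and $t$ is the covariance of $a'D$ and $b'D$.

Let $R$ be the projection of $D$ on $\{a,b\}^\perp$.
Under independence, the data determine the distributions of $(R,a'D)$ and $(R,b'D)$.
The variable $a'D$ is a function of $R$ plus $\sqrt\ell$ times the minimum over its block.
That minimum is exponential with rate $\ell$ and is independent of $R$, so $\Var(a'D\mid R)=1/\ell$.
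The same holds for $b'D$.
The two conditional means depend on different blocks and are uncorrelated.
The conditional Cauchy--Schwarz inequality therefore gives $|t|\le1/\lfloor q/2\rfloor$ on $\Tind$.
\end{example}

\section{Discussion}\label{sec:discussion}

The value of independence depends on the shape of the true distribution.
It is zero for normal coefficients and can be large for exponential ones.
The mechanism in Proposition~\ref{prop:exact} is the edge of the support.
For $x\ge0$ the observed outcome $x'U$ is nonnegative, and every equivalent distribution must respect all of these sign restrictions at once.
Under moment homogeneity a different distribution may be chosen at each history, so the restrictions do not combine.

Two orders are left open.
When $q-T$ is small relative to $q$, the worst case over all of $\cL_q$ lies between the orders $q(q-T)^2$ and $q^2(q-T)$.
For two-sided perturbations with $T=q-1$, Example~\ref{ex:center} gives order $q$, while Theorem~\ref{thm:twosided} gives the upper bound $q^2$ for every $T$.

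Theorems~\ref{thm:lower} and \ref{thm:twosided} use candidate distributions that need not be log-concave.
They do not limit what could be gained by also imposing log-concavity as an identifying restriction.
All of the results concern identified sets, and we do not study estimation of $\Tind$.

\section{Conclusion}

The semidefinite bounds on a random coefficient covariance matrix are sharp under moment homogeneity, but they can be far from sharp under independence.
For log-concave coefficients with identified means, the gap is at most polynomial in the number of coefficients, whatever the design.
Its worst-case order is $q(q-T)^2$ for independent log-concave components, and $q^3$ for general log-concave coefficients when $T\le q/2$.

\appendix
\section{Proofs}

We use the following standard facts.
A log-concave density is bounded and has bounded superlevel sets at positive levels.
Its marginals are log-concave.
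A log-concave density on $\R$ with variance one is at most one (Lov\'asz and Vempala, 2007, Lemma 5.5).

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
Two positive semidefinite matrices can be diagonalized by a common congruence.
Thus $\Sigma_0=M\diag(a_i)M'$ and $\Sigma_0+H=M\diag(b_i)M'$, with $M$ nonsingular and $a_i,b_i\ge0$.
Put
\[
H_+=M\diag\big((b_i-a_i)_+\big)M',\qquad H_-=M\diag\big((a_i-b_i)_+\big)M'.
\]
Then $H=H_+-H_-$ and $H_-\preceq\Sigma_0$.
The form $x'Hx$ is positive definite on a subspace of dimension $\operatorname{rank}H_+$, and it vanishes on a row space of dimension $T$.
These subspaces meet only at zero, so $\operatorname{rank}H_+\le c$.
Likewise $\operatorname{rank}H_-\le c$.
Factor $H_+=BB'$ and $H_-=AA'$, adding zero columns if needed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
For $x\in\cX$ we have $|A'x|=|B'x|$.
Hence $x'A\theta$ and $x'B\theta$ have the same distribution conditional on $(D^\circ,\rho)$, which proves equivalence.
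Since $\E\theta=0$ and $\E\theta\theta'=I_k/k$, the two covariance matrices differ by $\E\rho^2\,(BB'-AA')/k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:elliptical}]
Suppose $\xi=\Sigma_0^{-1/2}(D-\mu)$ is spherical and $\Sigma\in\Theta_I$.
Then $|\Sigma^{1/2}x|=|\Sigma_0^{1/2}x|$ on $\cX$, so $\mu+\Sigma^{1/2}\xi$ is equivalent to $D$.
Its covariance is $\Sigma$.

For the converse, an affine change of coordinates lets us take $\mu=0$ and $\Sigma_0=I$.
Let $a\ne\pm b$ be unit vectors.
Put $u=(a+b)/|a+b|$ and $s=u'a=u'b\in(0,1)$.
The set $\{x:|u'x|=s|x|\}$ spans $\R^q$.
Take as the design a finite spanning subset of it that contains $a$ and $b$.
Then $uu'/s^2\in\Theta_I=\Tind$.
An equivalent vector with this covariance has mean zero, so it equals $\eta u$ for a scalar random variable $\eta$.
Thus $a'D\eqd s\eta\eqd b'D$.
By continuity all unit projections of $D$ have the same distribution, and $D$ is spherical.
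\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:erosion}]
Let $\xi$ have density $f=e^{-\Phi}$, and put $m=\inf\Phi>-\infty$ and $\bar\Phi=\E\Phi(\xi)$.
For $0<s<1$ and $x_0$ with $f(x_0)>0$, log-concavity and Jensen's inequality give
\[
(1-s)^{-q}=\int f\big((1-s)x+sx_0\big)\,dx
\ge\E e^{s(\Phi(\xi)-\Phi(x_0))}\ge e^{s(\bar\Phi-\Phi(x_0))}.
\]
Take logarithms, divide by $s$, and let $s\to0$.
Minimizing over $x_0$ gives $\bar\Phi\le m+q$.

Consider the set
\[
\mathcal Z=\{\E[a(\xi)\xi]:|a|\le1,\ \E a(\xi)=0\}.
\]
It is convex, and it is compact by weak compactness of the set of functions $a$.
For a unit vector $u$, let $b$ be the median of $u'\xi$ and take $a(\xi)=\operatorname{sign}(u'\xi-b)$.
Then $u'\E[a(\xi)\xi]=\E|u'\xi-b|\ge1/4$, because the density of $u'\xi$ is at most one.
Hence $\mathcal Z$ contains the ball of radius $1/4$.
Each $z$ in this ball equals $\E[(1+a(\xi))\xi]$, where the weight $1+a$ lies in $[0,2]$ and has mean one.
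Jensen's inequality gives $\Phi(z)-m\le2(\bar\Phi-m)$.
Therefore
\[
\Phi(z)\le\bar\Phi+q\qquad\text{for }|z|\le1/4 .
\]

Now set $s=4r$ and $g(x)=f\big(x/(1-s)\big)^{1-s}e^{-s(\bar\Phi+q)}$.
For $|y|\le r$, the point $x+y$ is a convex combination of $x/(1-s)$ and $y/s$ with weights $1-s$ and $s$.
Hence $f(x+y)\ge g(x)$.
Finally,
\[
\int g=(1-s)^qe^{-sq}\,\E e^{s(\Phi(\xi)-\bar\Phi)}\ge(1-s)^{2q}\ge1-8qr.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Sigma_0+H\in\Theta_I$ and take $A$ and $B$ from Lemma~\ref{lem:factor}.
Write $D$ as in \eqref{eq:class}, and let $\Gamma^+$ be the Moore--Penrose inverse of $\Gamma$.
Since $AA'\preceq\Gamma\Gamma'$, the $q\times c$ matrix $C=\Gamma^+A$ satisfies $A=\Gamma C$ and $\|C\|\le1$.

Suppose that $r>0$ and $g\ge0$ satisfy
\begin{equation}\label{eq:minorant}
g(x)\le f(x+rCu)\ \text{ for all $x$ and all unit $u\in\R^c$},\qquad \int g\ge\tfrac13 .
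\end{equation}
Scale $g$ down so that $\int g=1/3$, and let $\theta$ be uniform on the unit sphere of $\R^c$.
The function $g_1(x)=\E g(x-rC\theta)$ is at most $f(x)$.
Define $(\xi^\circ,\rho)$, independent of $\theta$, as follows.
With probability $1/3$, let $\rho=r$ and draw $\xi^\circ$ from the density $3g$.
Otherwise let $\rho=0$ and draw $\xi^\circ$ from the density $\frac32(f-g_1)$.
Then $\xi^\circ+\rho C\theta$ has density $f$, so
\[
D\eqd(\mu+\Gamma\xi^\circ)+\rho A\theta .
\]
Lemma~\ref{lem:exchange} gives $\Sigma_0+\frac{r^2}{3c}H\in\Tind$.
It remains to obtain \eqref{eq:minorant} with a radius that does not depend on $H$.

(i) Lemma~\ref{lem:erosion} gives \eqref{eq:minorant} with $r=1/(12q)$.
Then $r^2/(3c)=1/(432q^2c)$.

(ii) Here $f(x)=\prod_if_i(x_i)$.
Let $C_i$ be the $i$th row of $C$.
Since $\sum_i|C_i|^2\le c$, we have $\sum_i|C_i|\le\sqrt{qc}$.
Put $r=1/(3\sqrt{qc})$ and $r_i=r|C_i|$, so that $\sum_ir_i\le1/3$.
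Define
\[
g(x)=\prod_i\min\{f_i(x_i-r_i),\,f_i(x_i+r_i)\}.
\]
By log-concavity, the $i$th factor is the infimum of $f_i$ on $[x_i-r_i,x_i+r_i]$.
This gives the pointwise inequality in \eqref{eq:minorant}.
Each superlevel set of $f_i$ is an interval, and the corresponding superlevel set of the $i$th factor is shorter by at most $2r_i$.
Since $f_i\le1$, that factor has integral at least $1-2r_i$.
Thus $\int g\ge1-2\sum_ir_i\ge1/3$.
Finally, $r^2/(3c)=1/(27qc^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
(i) Clearly $H_*\in\cN$.
Conversely, suppose that $x'H_{11}x+2x'H_{12}y+y'H_{22}y=0$ on $\cC$.
Replacing $y$ by $-y$ shows that $x'H_{12}y=0$ on $\cC$.
The vectors $x$ with $J'x\ne0$ are dense, and for each of them the admissible $y$ span $\R^k$.
Hence $H_{12}=0$.
The form $y'H_{22}y$ is then constant on spheres, so $H_{22}=tI_k$ and $H_{11}=-tJJ'$ for some $t$.
The matrix $\Sigma_0+tH_*=\diag(I_n-tJJ',tI_k)$ is positive semidefinite exactly when $0\le t\le1$.

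(ii) If \eqref{eq:mixture} holds, apply Lemma~\ref{lem:exchange} with $A=\binom J0$ and $B=\binom0{I_k}$.

Conversely, let $(\widetilde U,\widetilde V)$ be equivalent to $(U,0)$ and have covariance $\Sigma_0+tH_*$.
Then $\E\widetilde V=0$ and $\E|\widetilde V|^2=kt$.
For every $x\in\R^n$ and every orthogonal $k\times k$ matrix $O$, the point $(x,O'J'x)$ lies in $\cC$.
Therefore
\[
\E\exp\{ix'(\widetilde U+JO\widetilde V)\}=\E\exp\{ix'U\}\qquad\text{for all }x\in\R^n .
\]
Thus $\widetilde U+JO\widetilde V\eqd U$ for each fixed $O$.
The same is true when $O$ is drawn from Haar measure, independently of $(\widetilde U,\widetilde V)$.
Conditional on $(\widetilde U,\widetilde V)$, the vector $O\widetilde V$ is then uniform on the sphere of radius $|\widetilde V|$.
This gives \eqref{eq:mixture} with $U^\circ=\widetilde U$ and $\rho=|\widetilde V|$.

(iii) The vector $U^\circ+\rho J\theta$ is almost surely nonnegative.
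If coordinate $i$ lies in block $j$, this says that $U_i^\circ+\rho\theta_j/\sqrt\ell\ge0$.
The variable $\theta_j$ is independent of $(U^\circ,\rho)$ and has $-1$ in its support.
Hence $U_i^\circ\ge\rho/\sqrt\ell$ almost surely.

Let $M$ be the minimum of the $k\ell$ coordinates of $U^\circ+\rho J\theta$ that lie in the blocks.
Then
\[
M\ge\frac{\rho}{\sqrt\ell}\Big(1-\max_j(\theta_j)_-\Big)\ge0,
\]
where $(\cdot)_-$ denotes the negative part.
By symmetry $\E\sum_j(\theta_j)_-^2=1/2$, so $\E\max_j(\theta_j)_-\le2^{-1/2}$.
On the other hand, $M$ is exponential with rate $k\ell$.
Independence of $\rho$ and $\theta$ and Jensen's inequality give
\[
\frac2{(k\ell)^2}=\E M^2\ge\frac{\E\rho^2}{\ell}\,(1-2^{-1/2})^2 .
\]
Substituting $\E\rho^2=kt$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $k=\min\{c,\lfloor q/2\rfloor\}$ and $n=q-k$, so that $n\ge k$ and $n\ge T$.
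Since $c\le q-1$, we have $k\ge c/2$.
Also $k\ell\ge k$ and $k\ell\ge n-k$, so $3k\ell\ge q$.
Therefore
\begin{equation}\label{eq:constants}
\frac{a_0}{k^3\ell}<\frac{24}{k^3\ell}\le\frac{288}{qc^2}.
\end{equation}

\emph{The design.}
Consider the histories $w=(X,\ XJO)$, where $X$ is a $T\times n$ matrix of rank $T$ whose first column consists of ones, and $O$ is an orthogonal $k\times k$ matrix.
They have rank $T$, and their row spaces lie in $\cC$.
Every point of $\cC$ has the form $(x,O'J'x)$.
If $x_1\ne0$, then $x'/x_1$ is the first row of an admissible $X$, because $T\le n$.
The union of the row spaces is therefore dense in $\cC$.

Choose a dense sequence of these histories, and let $\cW_m$ consist of the first $m$.
By finite dimensionality, for all large $m$ the row spaces of $\cW_m$ span $\R^q$, and the corresponding space $\cN$ is spanned by $H_*$.

\emph{The coefficients.}
Let $D_m=(U,G/m)$, where $U$ has independent standard exponential coordinates and $G$ is an independent standard normal vector in $\R^k$.
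For the pair $(D_m,\cW_m)$ with $m$ large,
\[
\Theta_I=\{\Var(D_m)+tH_*:-m^{-2}\le t\le1\}.
\]
Let $t_m$ be the supremum of $t$ over $\Tind$.
We claim that $\limsup_mt_m\le a_0/(k^3\ell)$.

Pass to a subsequence along which $t_m$ tends to its upper limit $t_\infty$.
Choose $\widetilde D_m$, equivalent to $D_m$ under $\cW_m$, whose parameter $t$ is within $1/m$ of $t_m$.
The projections of $\widetilde D_m$ and $D_m$ agree in distribution along a fixed basis of $\R^q$, so $\sup_m\E|\widetilde D_m|^4<\infty$.
Along a further subsequence, $\widetilde D_m$ converges in distribution to some $\widetilde D$, and its first two moments converge.
The characteristic functions of $\widetilde D$ and $(U,0)$ agree on every row space of every $\cW_m$, and hence on $\cC$.
Moreover, $\Var(\widetilde D)=\diag(I_n,0)+t_\infty H_*$.
Proposition~\ref{prop:exact} gives $t_\infty\le a_0/(k^3\ell)$, as claimed.

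The ratio of the lengths of $\Tind$ and $\Theta_I$ is at most $t_m+m^{-2}$.
By the strict inequality in \eqref{eq:constants}, this is at most $288/(qc^2)$ for large $m$.
The definition of $\lambda$ shows that it is at most this ratio.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orders}]
The distribution in Theorem~\ref{thm:upper} belongs to $\cL_q^{\otimes}\subseteq\cL_q$.
Combine that theorem with Theorem~\ref{thm:lower}.
For the second display, use $q/2\le q-T\le q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bump}]
We drop the subscript $K$.

\emph{Properties of $\phi$.}
Conditional on $S$, the function $x\mapsto\Pr(x+\zeta\in K\mid S)$ is Lipschitz with constant $(4\pi S)^{-1/2}$.
Since $\E S^{-1/2}=\sqrt{\pi/\tau}$, the function $\phi$ is $1$-Lipschitz.
If $x\notin\operatorname{int}K$, a separating hyperplane gives $v(x)\le1/2$, so $\phi(x)\le0$.
The characteristic function of $\zeta$ is $1/(1+\tau|z|^2)$, so $v-\tau\Delta v=\mathbf 1_K$ in the sense of distributions.
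In particular $v$ is smooth in $\operatorname{int}K$, and there
\begin{equation}\label{eq:phi}
-\phi\,\Delta\phi=2(2v-1)(1-v)\le\tfrac14 .
\end{equation}

The function $d(x)=\operatorname{dist}(x,\R^q\setminus K)$ is concave on $K$ and is at least $\max(\phi,0)$.
Hence $0\le\psi\le d$ on $K$, and $h$ is continuous on $\R^q$.
For $x\notin\operatorname{int}K$ we obtain
\begin{equation}\label{eq:outside}
0=h(x)\le h(x+z)\le|z|^2\qquad\text{for all }z .
\end{equation}
If $\psi\equiv0$ there is nothing to prove.
Otherwise concavity gives $\psi>0$ on $\operatorname{int}K$.

\emph{Comparison functions.}
Fix $x\in\operatorname{int}K$.
By compactness and Carath\'eodory's theorem, there is a finite convex combination $x=\sum_i\pi_ix_i$ of points of $K$ with $\psi(x)=\sum_i\pi_i\max(\phi(x_i),0)$.
Let $P=\{i:\phi(x_i)>0\}$.
For $i\in P$, the point $x_i$ lies in $\operatorname{int}K$; put $a_i=\phi(x_i)/\psi(x)$.
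Then $\sum_{i\in P}\pi_ia_i=1$.
Moving $x_i$ to $x_i+a_iz$ for each $i\in P$ therefore moves the barycenter to $x+z$.
For small $z$ it follows that
\[
\psi(x+z)\ge\chi(z):=\sum_{i\in P}\pi_i\,\phi(x_i+a_iz),
\]
with equality at $z=0$.
The function $\chi$ is smooth near zero.
Its gradient $p=\nabla\chi(0)$ satisfies $|p|\le\sum_{i\in P}\pi_ia_i=1$.
By \eqref{eq:phi},
\begin{equation}\label{eq:chi}
\psi(x)\,\Delta\chi(0)=\sum_{i\in P}\pi_ia_i\,\phi(x_i)\Delta\phi(x_i)\ge-\tfrac14 .
\end{equation}
Since $\chi$ touches the concave function $\psi$ from below, every supergradient of $\psi$ at $x$ equals $p$.
Thus
\begin{equation}\label{eq:inside}
\chi(z)^2\le h(x+z)\le\big(\psi(x)+p'z\big)^2 .
\end{equation}
The first inequality holds for small $z$, the second holds for all $z$, and both are equalities at $z=0$.

\emph{Regularity.}
By the upper bounds in \eqref{eq:outside} and \eqref{eq:inside}, the function $h(x)-|x|^2$ has a supergradient at every point, so it is concave.
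By the lower bounds and \eqref{eq:chi}, the function $h(x)+|x|^2$ is touched from below at every point by a smooth function whose Laplacian there is at least $2q-\frac12>0$.
It therefore has the local sub-mean-value property and is subharmonic.
Hence $2I-\nabla^2h$ is a positive semidefinite matrix of measures, and its trace is at most $4q$ times Lebesgue measure.
It follows that $\nabla^2h$ is a bounded function.
So $h$ has a Lipschitz gradient, and its pointwise and distributional Hessians agree almost everywhere.

\emph{The bound.}
At a point $x\in\operatorname{int}K$ where $h$ is twice differentiable, \eqref{eq:inside} gives
\[
0\preceq2pp'-\nabla^2h(x)\preceq-2\psi(x)\nabla^2\chi(0).
\]
By \eqref{eq:chi}, the middle matrix has trace, and hence nuclear norm, at most $1/2$.
Therefore $\|\nabla^2h(x)\|_*\le2|p|^2+\frac12\le\frac52$.
The Hessian vanishes outside $K$, and $\partial K$ has measure zero.
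\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twosided}]
Write $D$ as in \eqref{eq:class}.
Since $-\Gamma\Gamma'\preceq H\preceq\Gamma\Gamma'$, the matrix $L=\Gamma^+H(\Gamma^+)'$ satisfies $H=\Gamma L\Gamma'$ and $\|L\|\le1$.

\emph{A translation bound.}
Let $f_\varepsilon$ be the convolution of $f$ with the $N(0,\varepsilon I)$ density.
Convolving the inequality of Lemma~\ref{lem:erosion} with the same density gives
\[
\int\sup_{|y|\le r}\{f_\varepsilon(x)-f_\varepsilon(x+y)\}\,dx\le8qr .
\]
Divide by $r$ and let $r\to0$.
Fatou's lemma gives $\int|\nabla f_\varepsilon|\le8q$.
Each unit projection of $\zeta$ has a Laplace distribution with mean absolute value $\sqrt\tau$.
Hence
\[
\E\int|f_\varepsilon(x)-f_\varepsilon(x+\zeta)|\,dx\le\E\int|\zeta'\nabla f_\varepsilon|\le8q\sqrt\tau .
\]
Letting $\varepsilon\to0$ gives the same bound for $f$.

\emph{The function $h$.}
For $0<s<\sup f$, let $K_s$ be the closure of $\{f>s\}$.
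It is compact and convex and has nonempty interior.
The measure $\mathbf 1_{K_s}(x)\,dx\,ds$ has total mass one, and
\[
\int\!\!\int_{K_s}(1-v_{K_s})\,dx\,ds=\E\int\big(f(x)-f(x+\zeta)\big)_+\,dx\le4q\sqrt\tau .
\]
With $\sqrt\tau=1/(16q)$, this gives
\[
\int\!\!\int_{K_s}\psi_{K_s}\,dx\,ds\ge\int\!\!\int_{K_s}\phi_{K_s}\,dx\,ds\ge\sqrt\tau\,(1-8q\sqrt\tau)=\frac1{32q}.
\]
The function $h_{K_s}(x)$ is continuous in $x$ and nonincreasing in $s$, so it is jointly measurable.
Put $h=\int h_{K_s}\,ds$.
Since $\psi_{K_s}\le\sqrt\tau$, we have $0\le h\le\tau f$ almost everywhere.
By Jensen's inequality,
\[
\int h\ge\frac1{1024\,q^2}.
\]

\emph{The perturbation.}
Let $\eta$ be a smooth compactly supported function.
Lemma~\ref{lem:bump} and Fubini's theorem give
\[
\Big|\int h\,\tr(L\nabla^2\eta)\Big|\le\frac52\int\!\!\int_{K_s}|\eta|\,dx\,ds=\frac52\int f|\eta| .
\]
Thus the distribution $u=\tr(L\nabla^2h)$ is a function with $|u|\le\frac52f$.
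Its Fourier transform is $\widehat u(z)=-(z'Lz)\,\widehat h(z)$, and in particular $\int u=0$.
For $|a|\le2/5$, the function $f+au$ is therefore a density with finite second moments.
Let $\widetilde\xi$ have this density.

If $x\in\cX$ and $z=\Gamma'x$, then $z'Lz=x'Hx=0$.
Since $\cX$ is closed under scalar multiplication, $\mu+\Gamma\widetilde\xi$ is equivalent to $D$.
Near zero, $\widehat u(z)=-(z'Lz)\int h+o(|z|^2)$.
Hence $\widetilde\xi$ has mean zero and covariance $I+2a(\int h)L$, and
\[
\Sigma_0+2a\Big(\int h\Big)H\in\Tind\qquad\text{for }|a|\le\tfrac25 .
\]
Since $\frac45\cdot\frac1{1024}=\frac1{1280}$, the theorem follows.
\end{proof}

\end{document}
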